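\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{rk}{Remark}
\newtheorem{rt}{Result}
\DeclareMathOperator{\artanh}{artanh}

\title{Exact Uniqueness Thresholds for Annealed Gibbs Measures with Empirical-Loss Couplings on Cayley Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study binary spins on a Cayley tree of order $k$, coupled through an empirical loss that depends on continuous interaction parameters. For $k=1$, Abdullaev, Herrera, Rozikov and Velasco proved that the translation-invariant boundary law is unique, by showing that a ratio $\Lambda$ of two spectral radii is less than one.

We extend this ratio to every order and show that $k\Lambda\le1$ is necessary for uniqueness. For three classes of losses it is also sufficient, even for uniqueness among all annealed Gibbs measures, and it defines a single critical inverse temperature. The classes are the losses that vary by a factor of at most $\sqrt2$, the losses that are bilinear in a concave function, and, for $k=2$, all additive losses. For the additive losses in the last two classes there are exactly three translation-invariant boundary laws beyond the critical point. This gives their number for the kernel $e^{\beta(t+u)}$ at every order and temperature.

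Counterexamples show that some restriction on the loss is needed for every $k\ge2$, and that for $k\ge3$ additivity alone is not enough.
\end{abstract}

\noindent\textbf{Mathematics Subject Classifications (2010):} 82B20, 82B26, 60K35.\\
\noindent\textbf{Keywords:} Cayley tree, annealed Gibbs measure, empirical loss, boundary law, critical temperature, Lee--Yang theorem.

\section{Introduction}

In energy-based learning, the training data define a Hamiltonian, and predictions are conditional expectations under one of its Gibbs measures. When there are several such measures, a choice must be made that the data do not dictate. It is therefore important to know exactly when the measure is unique, and how many candidates there are when it is not.

Abdullaev, Herrera, Rozikov and Velasco \cite{AHRV} introduced a model of this kind on the Cayley tree of order $k$. Each vertex carries an \emph{interaction parameter} in $[0,1]$ and a \emph{spin} $\pm1$. Neighboring spins with parameters $t,u$ interact with strength $\xi(t,u)=\mathcal L_N(t,u)$, an empirical loss. Theorem~1 of \cite{AHRV} states that for $k=1$ and a continuous, strictly positive loss, there is exactly one translation-invariant boundary law. Its proof rests on the inequality $r(K_s)<r(K_c)$ between the spectral radii of the integral operators with kernels $\sinh\beta\xi$ and $\cosh\beta\xi$. For $k=2$ and $\xi=t+u$, that paper obtains algebraic candidates for boundary laws, but does not determine the number of measures.

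For models with state space $[0,1]$, the integral equation for boundary laws and its unique solvability for $k=1$ go back to \cite{RE}. For $k\ge2$, uniqueness of the translation-invariant solution is proved in \cite{EHR} when the ratio $\varrho$ of the largest to the smallest value of the kernel satisfies $\varrho^k-\varrho^{-k}<1/k$. Examples of non-uniqueness are given in \cite{EHR2}. Botirov and Jahnel \cite{BJ} found the exact transition from one to three solutions, at every order, for a particular family of kernels of rank two. Here the kernel has rank four already for $\xi=t+u$, and infinite rank in general.

We define a ratio $\Lambda(\beta)$ for every order, equal to $r(K_s)/r(K_c)$ when $k=1$. For every loss, $k\Lambda(\beta)>1$ implies that there are at least three translation-invariant boundary laws. Our main result, Theorem~\ref{main}, gives the converse under each of the following hypotheses.
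\begin{enumerate}
\item[(H1)] $k\ge2$ and $\max\xi\le\sqrt2\,\min\xi$. No symmetry, monotonicity or separability is assumed.
\item[(H2)] $k\ge2$ and $\xi(t,u)=\gamma_0+\gamma_1(a(t)+a(u))+\gamma_2a(t)a(u)$, where $\gamma_i\ge0$ and $a\ge0$ is continuous and concave.
\item[(H3)] $k=2$ and $\xi(t,u)=a(t)+a(u)$, where $a\ge0$ is any continuous function.
\end{enumerate}
In each case there is $\beta_c\in(0,\infty)$ such that
\[
\text{the annealed Gibbs measure is unique}\iff k\Lambda(\beta)\le1\iff\beta\le\beta_c .
\]
Under (H3), and under (H2) with $\gamma_2=0$, there are exactly three translation-invariant boundary laws for all $\beta>\beta_c$. Theorem~\ref{fail} shows that the criterion fails for some loss at every order $k\ge2$, and that (H3) extends to no order $k\ge3$.

Under (H1) we combine Birkhoff's contraction estimate \cite{Bi} with a nonlinear bound that remains effective at the critical point. Under (H2) and (H3) we prove a Lee--Yang property. For this we use Asano contractions and Grace's theorem as in \cite{As,Ru}, and Griffiths' idea of writing a general spin as a sum of binary ones \cite{Gr}. We then show that a weak positive boundary field selects the maximal state. This principle is known for lattice ferromagnets (see \cite{MMP}), and the use of Vitali's theorem with the Lee--Yang property is classical (see \cite{FR}). Here it yields both the threshold and the count of boundary laws.

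Section~2 contains definitions and tools. Section~3 treats an arbitrary loss. Section~4 proves the main theorem. Section~5 gives the explicit example and the counterexamples.

\section{Preliminaries}

\subsection{Definitions}

{\bf Cayley tree and Hamiltonian.} Let $V$ be the vertex set of the tree in which every vertex has $k+1$ neighbors. Fix a root $x^0$. Let $V_n$ and $W_n$ be the ball and the sphere of radius $n$ around it, and let $S(x)$ be the set of direct successors of $x$. A vertex carries a value $(\sigma(x),\varphi(x))$ in $Z=[0,1]\times\{-1,+1\}$, and
\[
H(\sigma,\varphi)=-\sum_{x\in V}\sum_{y\in S(x)}\xi(\sigma(x),\sigma(y))\,\varphi(x)\varphi(y).
\]
Throughout, $\beta>0$, and the loss $\xi$ is continuous, nonnegative and not identically zero. An \emph{annealed Gibbs measure} is a DLR measure on $Z^V$ for $\beta H$. The reference measure on $Z$ is Lebesgue measure times the uniform distribution on $\{-1,+1\}$. We write
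\[
\theta(t,u)=\tanh\beta\xi(t,u),\qquad J_0=\beta\min\xi,\qquad J_1=\beta\max\xi,\qquad\theta_i=\tanh J_i .
\]

{\bf Boundary laws.} For a finite measure $\nu$ on $Z$, put
\[
K\nu(t,s)=\int_Z e^{\beta\xi(t,u)ss'}\,\nu(du,ds').
\]
Functions are regarded as densities. By \cite[Proposition~1]{AHRV}, the compatibility equations for positive bounded functions $F_x$ on $Z$ are
\begin{equation}\label{comp}
F_x=\prod_{y\in S(x)}\frac{KF_y}{KF_y(0,-1)},\qquad x\ne x^0 .
\end{equation}
In the notation of \cite{AHRV}, $F_x(t,+1)=f(t,x)$ and $F_x(t,-1)=g(t,x)$. A solution defines a \emph{splitting} annealed Gibbs measure. Its density on $V_n$ is proportional to the Boltzmann weight of $V_n$ times $\prod_{x\in W_n}F_x$. These densities determine the continuous functions $F_x$, so different solutions give different measures.

Setting $F_x\propto h^k$, we identify translation-invariant solutions with positive $h\in C(Z)$, up to a constant factor, such that
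\[
Th:=K(h^k)\propto h .
\]
Such a solution is \emph{symmetric} if $h(t,s)=c(t)$, in which case $K_c(c^k)\propto c$.

The functions $K\nu$, with $\nu$ a probability measure, form a compact convex subset of $C(Z)$. Restricting to $\nu$ invariant under spin reversal and applying Schauder's theorem to $h\mapsto K(h^k)/\int h^k$, we see that a symmetric solution exists. By the Arzel\`a--Ascoli theorem, the pairs $(\beta,h)$, with $\beta$ in a compact interval and $h$ a translation-invariant solution normalized in this way, form a compact set.

{\bf The spectral ratio.} For a symmetric solution $c$, define
\[
P_t(du)=\frac{\cosh(\beta\xi(t,u))\,c(u)^k\,du}{K_c(c^k)(t)},\qquad
M\psi(t)=\int\theta(t,u)\psi(u)\,P_t(du).
\]

\begin{defn}
With $c^{k-1}$ acting by multiplication, set
\[
\Lambda(\beta,c)=\frac{r(K_s\,c^{k-1})}{r(K_c\,c^{k-1})},\qquad
\Lambda(\beta)=\min\{\Lambda(\beta,c):c\text{ is a symmetric solution}\}.
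\]
\end{defn}

If $K_c(c^k)=\lambda c$, then $\lambda=r(K_cc^{k-1})$ because $c>0$, and $M=\lambda^{-1}c^{-1}(K_sc^{k-1})c$. Hence
\[
\Lambda(\beta,c)=r(M)=\lim_n\|M^n1\|_\infty^{1/n}\in[\theta_0,\theta_1].
\]
In particular, if $M\psi\ge\lambda'\psi$ for a bounded $\psi\ge0$, $\psi\not\equiv0$, then $r(M)\ge\lambda'$. A small change of $(\beta,c)$ multiplies the kernel of $M$ by a factor uniformly close to $1$, so $\Lambda(\beta,c)$ is continuous. By compactness, the minimum is attained and $\Lambda(\beta)$ is lower semicontinuous.

\subsection{Three tools}

{\bf Change of measure.} For a positive function $G$, let $[G]=\log(\sup G/\inf G)$. The following is a form of Birkhoff's inequality \cite{Bi}.

\begin{lemma}\label{tilt}
Let $P$ be a probability measure, and let $[G]$ and $[\phi]$ be finite. Then
\[
\Bigl|\log\frac{P(G\phi)}{P(G)P(\phi)}\Bigr|\le\tanh([\phi]/4)\,[G].
\]
\end{lemma}

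\begin{proof}
We may assume $w=e^{[\phi]/2}>1$. The derivative of $\log(P(G^\lambda\phi)/P(G^\lambda))$ in $\lambda$ is the difference of the means of $\log G$ under two probability measures. Their relative density is proportional to $\phi$, so it takes values in some interval $[v,w^2v]$. By convexity, their total variation distance is at most
\[
\frac{(w^2v-1)(1-v)}{(w^2-1)v}\le\frac{w-1}{w+1}=\tanh([\phi]/4).
\]
Integrate over $\lambda\in[0,1]$.
\end{proof}

Taking $P=P_{t'}$ and $\phi=dP_t/dP_{t'}$ gives
\begin{equation}\label{birk}
[\,t\mapsto P_t(G)\,]\le\tau[G],\qquad
\tau:=\frac{\cosh J_1-\cosh J_0}{\cosh J_1+\cosh J_0}<\theta_1 .
\end{equation}

{\bf Ginibre's inequality} \cite{Gi}. Fix a continuous function $a\ge0$ and finitely many vertices. Let $\mathcal K$ be the set of polynomials with nonnegative coefficients in the spins $\varphi(x)$ and in functions $\phi(a(\sigma(x)))$, with $\phi\ge0$ continuous and nondecreasing. If a probability measure has density proportional to $e^U$ with $U\in\mathcal K$, then any two elements of $\mathcal K$ have nonnegative covariance.

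{\bf Lee--Yang weights.} Let $\mathbb D$ be the open unit disc and $I$ a finite set. A function $W$ on $\{-1,+1\}^I$ is a \emph{Lee--Yang weight} if the polynomial
\[
\sum_sW(s)\prod_{i:\,s_i=-1}z_i
\]
has no zero in $\mathbb D^I$. We use two classical facts; see \cite{As,Ru}.
\begin{itemize}
\item (Asano) A product of Lee--Yang weights, on possibly overlapping sets of spins, is a Lee--Yang weight.
\item (Grace) Let a polynomial be symmetric in $z_1,\dots,z_d$ and affine in each of them. If it does not vanish for $z_1=\dots=z_d\in\mathbb D$, then it has no zero in $\mathbb D^d$.
\end{itemize}
The next lemma is a symmetric case of Ruelle's characterization \cite{Ru}.

\begin{lemma}\label{star}
Suppose that the real polynomial $p(z)=\sum_{j=0}^dp_jz^j$ has no zero in $\mathbb D$. Put $W(s_0,\dots,s_d)=p_j/\binom dj$, where $j=\#\{i:s_i\ne s_0\}$. Then $W$ is a Lee--Yang weight. In particular, $e^{Js_0s_1}$ is one for $J\ge0$.
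\end{lemma}

\begin{proof}
For $z_1=\dots=z_d=z$, the polynomial of $W$ is $p(z)+z_0z^dp(1/z)$. The rational function $z^dp(1/z)/p(z)$ has no pole in $\mathbb D$ and has modulus one on the unit circle. So its modulus is at most one in $\mathbb D$. Apply Grace's theorem for each $z_0\in\mathbb D$.
\end{proof}

\section{The integral equation for an arbitrary loss}

Let $\mathcal A_0$ be the set of functions $K\nu$, with $\nu\ne0$ a finite positive measure, and put
\[
\mathcal A_{n+1}=\{K(h_1\cdots h_k):h_1,\dots,h_k\in\mathcal A_n\}.
\]
These sets decrease. We say that the model \emph{forgets its boundary} if there is a translation-invariant solution $h_*$ with $\sup_{h\in\mathcal A_n}[h/h_*]\to0$.

\begin{lemma}\label{forget}
If the model forgets its boundary, then \eqref{comp} has exactly one solution and there is exactly one annealed Gibbs measure.
\end{lemma}

\begin{proof}
For any solution, each $KF_y$ lies in every $\mathcal A_n$, so $KF_y\propto h_*$. Next, fix a configuration outside $V_{l+n}$. The conditional density on $V_l$ is proportional to the Boltzmann weight of $V_l$ times
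\[
\prod_{x\in W_l}\prod_{y\in S(x)}h_y(\sigma(x),\varphi(x)),\qquad h_y\in\mathcal A_n .
\]
As $n\to\infty$, it converges to the density defined by $h_*$, uniformly in the exterior configuration. The DLR equations therefore determine all finite-volume marginals.
\end{proof}

Fix a symmetric solution $c_*$, with its $P_t$ and $M$. Every positive function on $Z$ can be written as $h(t,s)=c(t)(1+s\,m(t))$ with $|m|<1$. Given $h_1,\dots,h_k$, put
\[
Y=\sum_i\artanh m_i,\qquad
E=\tfrac12\prod_i(1+m_i)+\tfrac12\prod_i(1-m_i)=\cosh Y\prod_i\sqrt{1-m_i^2}.
\]
Then $\prod_i(1+sm_i)=E(1+s\tanh Y)$. Hence $h=K(h_1\cdots h_k)$ has components
\begin{equation}\label{rec}
\frac{c(t)}{c_*(t)}\propto P_t(G),\qquad
m(t)=\frac{P_t\bigl(G\,\theta(t,\cdot)\tanh Y\bigr)}{P_t(G)},\qquad
G=E\prod_i\frac{c_i}{c_*}.
\end{equation}

Let $\bar m_n\le\theta_1$ and $\delta_n<\infty$ be the suprema over $\mathcal A_n$ of $\|m\|_\infty$ and of $[c/c_*]$. Put $\omega_n=\log\cosh(k\artanh\bar m_n)$. These sequences decrease to limits $\bar m$, $\delta$, $\omega$. The polynomial $E$ has nonnegative coefficients in the $m_i$, so for $h_i\in\mathcal A_n$ we have $1\le E\,(1-\bar m_n^2)^{-k/2}\le e^{\omega_n}$. Thus $[G]\le k\delta_n+\omega_n$, and \eqref{birk} and \eqref{rec} give
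\begin{equation}\label{lim}
\delta\le\tau(k\delta+\omega),\qquad \bar m\le\theta_1\tanh(k\artanh\bar m).
\end{equation}
In particular, the model forgets its boundary whenever $\bar m=0$ and $k\tau<1$.

\begin{thm}\label{general}
Let $k\ge1$.
\begin{enumerate}
\item[(a)] If $k\tanh(\beta\max\xi)\le1$, then the model forgets its boundary.
\item[(b)] If $k\Lambda(\beta)>1$, then \eqref{comp} has at least three translation-invariant solutions. This is the case, in particular, if $k\tanh(\beta\min\xi)>1$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) This is the usual contraction argument. We have $k\tau<k\theta_1\le1$, and $\theta_1\tanh(k\artanh v)<v$ for $0<v<1$. So $\bar m=0$ by \eqref{lim}.

(b) Consider the compact convex set of all $K\nu$, where $\nu$ is a probability measure with $\nu(\cdot,+1)\ge\nu(\cdot,-1)$. Its elements have $m\ge0$, since $\xi\ge0$. For $\varepsilon>0$, the set is therefore invariant under
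\[
h\mapsto K(e^{\varepsilon s}h^k)\Big/\int e^{\varepsilon s}h^k .
\]
Let $h_\varepsilon$ be a fixed point. Along a sequence $\varepsilon\to0$, it converges uniformly to a translation-invariant solution $h$.

Suppose that $h$ is symmetric, and take $c_*=h$. The function $Y_\varepsilon=\varepsilon+k\artanh m_\varepsilon$ is strictly positive and tends to zero uniformly. The formula for $m$ in \eqref{rec} holds for $m_\varepsilon$, with $Y=Y_\varepsilon$ and a weight $G$ tending uniformly to $1$. Hence
\[
Y_\varepsilon\ge km_\varepsilon\ge(1-o(1))\,kMY_\varepsilon .
\]
This gives $k\,r(M)\le1$, a contradiction. Thus $h$, its spin reversal and a symmetric solution are distinct.
\end{proof}

\section{Hamiltonians with an exact uniqueness threshold}

Put $\mathcal U=\{\beta>0:k\Lambda(\beta)\le1\}$. By Theorem~\ref{general}, uniqueness can hold only on $\mathcal U$.

\subsection{Case 1. Losses of bounded ratio}

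\begin{pro}\label{ratio}
Assume (H1). Then $\mathcal U$ is a bounded interval with left endpoint $0$, and the model forgets its boundary for every $\beta\in\mathcal U$.
\end{pro}

\begin{proof}
If $k\theta_0>1$, then $\beta\notin\mathcal U$. So we only consider $\beta$ with $k\theta_0\le1$.

{\sl Step 1. Constants.} For $0\le z<2$, the quantity $k\artanh(z/k)$ decreases in $k\ge2$. Therefore
\begin{equation}\label{two}
\tanh\Bigl(k\artanh\frac zk\Bigr)\le\frac z{1+z^2/4},\qquad
\cosh\Bigl(k\artanh\frac zk\Bigr)\le\frac{1+z^2/4}{1-z^2/4},
\end{equation}
and $kJ_0\le2\artanh\frac12=\log3$. Hence $J_0^2\le0.302$ and $kJ_0^2\le0.604$. Also $k\theta_1\le\sqrt2$, and
\[
\tau\le\frac12\log\frac{\cosh J_1}{\cosh J_0}\le\frac{J_1^2-J_0^2}4\le\frac{J_0^2}4,\qquad k\tau\le0.151 .
\]
By \eqref{birk}, two symmetric solutions satisfy $[c/c_*]\le k\tau[c/c_*]$. So the symmetric solution is unique.

The kernel of $M$ is continuous and strictly positive. By the Krein--Rutman theorem, $M\psi=\Lambda(\beta)\psi$ for some continuous $\psi$ with $\min\psi=1$. By \eqref{birk}, $[\psi]\le\log(\theta_1/\theta_0)+\tau[\psi]$. Moreover,
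\[
\log\frac{\theta_1}{\theta_0}=\int_{J_0}^{J_1}\frac{2v}{\sinh2v}\,\frac{dv}v
\le\frac{\log\sqrt2}{1+2J_0^2/3}\le\Bigl(1-\frac{J_0^2}4\Bigr)\log\sqrt2 .
\]
Thus $1\le\psi\le\sqrt2$ and $[\theta(t,\cdot)\psi]\le\log2$. Since $\tanh(\frac14\log2)=3-2\sqrt2<0.172$, Lemma~\ref{tilt} gives
\begin{equation}\label{pert}
\Bigl|\log\frac{P_t(G\,\theta(t,\cdot)\psi)}{P_t(G)\,\Lambda(\beta)\psi(t)}\Bigr|\le0.172\,[G].
\end{equation}

{\sl Step 2. Uniqueness.} Let $\beta\in\mathcal U$, and suppose that $\bar m>0$. Let $\varepsilon_n$ be the supremum of $\|m/\psi\|_\infty$ over $\mathcal A_n$, and let $v_n=k^2\bar m_n^2/4$. We have $\varepsilon_n\le\bar m_n\le\sqrt2\,\varepsilon_n$, so $\varepsilon_n$ decreases to a positive limit. We also have $\sqrt{2v_n}\le k\varepsilon_n\psi\le2$. The function $z/(1+z^2/4)$ increases on $[0,2]$, so for $h_i\in\mathcal A_n$ inequality \eqref{two} yields
\[
|\tanh Y|\le\frac{k\varepsilon_n\psi}{1+v_n/2}.
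\]
By \eqref{rec}, \eqref{pert} and $k\Lambda(\beta)\le1$,
\[
\varepsilon_{n+1}\le\frac{e^{0.172(k\delta_n+\omega_n)}}{1+v_n/2}\,\varepsilon_n .
\]
Let $v=\lim v_n>0$. From \eqref{lim} we have $k\delta+\omega\le\omega/(1-k\tau)$. Passing to the limit and using \eqref{two}, we obtain
\begin{equation}\label{contra}
\log(1+v/2)-0.203\,\log\frac{1+v}{1-v}\le0 .
\end{equation}
On the other hand, \eqref{lim} and \eqref{two} give $1+v\le k\theta_1\le\sqrt2$. The left side of \eqref{contra} is concave in $v$ and vanishes at $0$. At $v=\sqrt2-1$ it exceeds $0.188-0.179>0$. So it is positive on $(0,\sqrt2-1]$, a contradiction. Hence $\bar m=0$.

{\sl Step 3. Monotonicity.} Let $\beta<\beta'=e^\ell\beta$, with $k\tanh(\beta'\min\xi)\le1$. Primes refer to $\beta'$. Put $\chi=\cosh(\beta'\xi)/\cosh(\beta\xi)$. Since $(v\tanh v)'\le2v$, we have on the whole square
\[
[\chi]\le\ell\,(J_1'^2-J_0'^2)\le\ell J_0'^2 .
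\]
Let $G_t=\chi(t,\cdot)(c_*'/c_*)^k$. Then $P'_t\propto G_tP_t$ and $c_*'(t)/c_*(t)\propto P_t(G_t)$. By \eqref{birk}, $[c_*'/c_*]\le[\chi]/(1-k\tau)$, and so
\[
[G_t]\le(0.302+0.604/0.849)\,\ell\le1.02\,\ell .
\]
Moreover $\theta'\ge e^{\ell/2}\theta$, because $2v/\sinh2v\ge\frac12$ for $0<v\le J_1'<0.78$. Now \eqref{pert} gives $M'\psi\ge e^{0.3\ell}\Lambda(\beta)\psi$. Thus $\Lambda(\beta')>\Lambda(\beta)$.
\end{proof}

\subsection{Case 2. Bilinear and additive losses}

In this subsection we assume (H2) or (H3). Constant losses satisfy (H1), so we also assume that $\xi$ is not constant. Then $a$ is not constant and $\gamma_1+\gamma_2>0$. If $\gamma_2=0$, we replace $a$ by $\gamma_0/2+\gamma_1a$. Thus in the \emph{additive case}, which includes (H3), we have $(\gamma_0,\gamma_1,\gamma_2)=(0,1,0)$. Put $b=\beta a$, and choose $u_1$ with $a(u_1)=\bar a:=\max a$.

For $n\ge1$, the value $T^nh(u_1,s)$ is the partition function of a finite tree. Its top vertex $o$ has the value $(u_1,s)$ and one successor. Every other vertex above depth $n$ has $k$ successors. Each of the $k^{n-1}$ leaves, at depth $n$, carries the weight $h^k$. If we set
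\[
\Phi(h)=\frac{h(u_1,+1)-h(u_1,-1)}{h(u_1,+1)+h(u_1,-1)},
\]
then $\Phi(T^nh)$ is the mean of $\varphi(o)$ on this tree, with $\sigma(o)=u_1$ fixed.

{\bf The extreme solutions.} Let $X(t,s)=s(1+a(t))$. Write $h\preceq h'$ if $h'/h$ is a nondecreasing function of $X$. Both $s$ and $sa(t)$ are nondecreasing functions of $X$. Thus $\xi(t,u)ss'$ is a sum of products of a nondecreasing function of $X(t,s)$ and one of $X(u,s')$. The kernel of $K$ therefore has a monotone likelihood ratio, so $K$ preserves $\preceq$. Products preserve it too.

Let $h_0^\pm(t,s)=e^{\pm\beta\xi(t,u_1)s}$ and $h_n^\pm=T^nh_0^\pm$. By induction,
\[
h_n^-\preceq h\preceq h_n^+\qquad\text{for all }h\in\mathcal A_n .
\]
Normalized at $(u_1,+1)$, the sequences $h_n^\pm$ are monotone and relatively compact. So they converge uniformly to translation-invariant solutions $h^\pm$, which are spin reversals of each other. Every translation-invariant solution lies between them.

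The function $X$ attains its extreme values at $(u_1,\pm1)$. Hence
\begin{equation}\label{order}
h\preceq h'\ \Longrightarrow\ \Phi(h)\le\Phi(h'),\quad\text{with equality only if }h\propto h'.
\end{equation}
Since $[h/h_n^-]\le[h_n^+/h_n^-]$ on $\mathcal A_n$, the model forgets its boundary if and only if $\Phi(h^+)=0$. By Ginibre's inequality, each $\Phi(h_n^+)$ is nondecreasing in $\beta$. Hence so is $\Phi(h^+)\ge0$.

{\bf The Lee--Yang property.} Define
\begin{gather*}
h_{J,p,q}(t,s)=e^{(p+\gamma_2qa(t))s}\cosh\bigl((J+\gamma_1b(t))s+q\bigr),\\
Q_\pm(x)=\int_0^1e^{\pm b}(e^b+xe^{-b})^k\,du,\qquad R=Q_-/Q_+ .
\end{gather*}
Under (H3), also put $\pi_j=\int\cosh^{3-j}b\,\sinh^jb\,du\big/\int\cosh^3b\,du$. Then $1=\pi_0>\pi_1>\pi_2>\pi_3>0$. Call $\beta$ \emph{admissible} if (H2) holds, or if (H3) holds and $\pi_1\ge1/9$.

\begin{lemma}\label{LY}
Let $\beta$ be admissible and $z\in\mathbb D$.
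\begin{enumerate}
\item[(a)] If $n\ge1$, $J\ge0$, $\operatorname{Re}p>0$ and $\operatorname{Re}q>0$, then $h=T^nh_{J,p,q}$ satisfies $h(u_1,+1)+z\,h(u_1,-1)\ne0$.
\item[(b)] $Q_+(x)+zQ_-(x)\ne0$ for all $x\in\mathbb D$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the finite tree, write each factor $\cosh(\cdot)$ of a leaf weight as $\frac12\sum_{s'}e^{(\cdot)s'}$. This attaches $k$ extra spins to each leaf. Each has field $q$ and is joined to the leaf with coupling $J+\gamma_1b$.

A field $\lambda$ on a spin corresponds, up to a nonzero factor, to the value $e^{-2\lambda}$ of its variable in the Lee--Yang polynomial. We give $o$ the variable $z$. Every other spin without a field is given a small field $\varepsilon>0$. The expressions in (a) and (b) are holomorphic, and they are positive for $z=0$ and positive $p,q,x$. By Hurwitz's theorem, it suffices to exhibit them as locally uniform limits of zero-free functions.

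{\sl Hypothesis (H3).} Integrate out the parameters. A vertex with spin $s_0$ and neighboring spins $s_1,s_2,s_3$ contributes the factor $\int e^{b(u)s_0(s_1+s_2+s_3)}du$. This is the weight of Lemma~\ref{star} for the polynomial
\[
\int_0^1(e^b+we^{-b})^3du\ \propto\ (1+w)^3(1+3\pi_1\zeta+3\pi_2\zeta^2+\pi_3\zeta^3),\qquad\zeta=\frac{1-w}{1+w}.
\]
We have $9\pi_1\pi_2\ge\pi_2>\pi_3$. By the Routh--Hurwitz criterion, the cubic has no zero with $\operatorname{Re}\zeta>0$. So the polynomial has no zero $w\in\mathbb D$. Apart from fields, the remaining factors are pair weights with nonnegative couplings. Asano's theorem and $\varepsilon\to0$ give (a). Grace's theorem, applied to the same polynomial, gives (b).

{\sl Hypothesis (H2).} For $d\ge1$, let $j(u)=\lfloor d(1-a(u)/\bar a)\rfloor$ and $a_d=\bar a(1-j/d)$. Then $a_d\to a$ uniformly. Let $p_j$ be the measure of $\{u:j(u)=j\}$.

Since $a$ is concave, the length of the interval $\{u:1-a(u)/\bar a<v\}$ is a concave function of $v\ge0$. Hence $p_0\ge p_1\ge\dots\ge p_d\ge0$ and $p_0>0$. By the Enestr\"om--Kakeya theorem, $\sum_jp_jw^j$ has no zero in $\mathbb D$.

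Replace $a$ by $a_d$. At each vertex other than $o$, with spin $s_0$, replace the parameter by $d$ auxiliary spins with the weight of Lemma~\ref{star}. The number of auxiliary spins different from $s_0$ then has the distribution $(p_j)$, and
\[
a_d\,s_0=\frac{\bar a}{2d}\sum_{i=1}^d(s_0+s_i).
\]
After this substitution, every interaction is a sum of pair interactions with nonnegative couplings. Every field is zero or has positive real part. Asano's theorem, followed by $\varepsilon\to0$ and $d\to\infty$, gives (a).

For (b), apply the same construction to one vertex joined to $k+1$ extra spins with coupling $b$. Give its own spin the variable $0$, and give the extra spins the variables $z,x,\dots,x$.
\end{proof}

\begin{lemma}\label{weak}
Let $\beta$ be admissible, $J\ge0$ and $p,q>0$. Then $\Phi(T^nh_{J,p,q})\to\Phi(h^+)$.
\end{lemma}

\begin{proof}
Put $g_\lambda=h_{J,\lambda p,\lambda q}$. We first show that $g_\lambda\succeq h^+$ for all large real $\lambda$. Regard both as functions of $s$ and $\alpha=a(t)$. We need $s\,\partial_\alpha\log(g_\lambda/h^+)\ge0$. We also need $g_\lambda/h^+$ to be at least as large at $(\min a,+1)$ as at $(\min a,-1)$. The second condition holds for large $\lambda$, because $g_\lambda(\alpha,+1)\ge e^{2\lambda p}g_\lambda(\alpha,-1)$. For the first,
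\[
s\,\partial_\alpha\log g_\lambda=\gamma_2\lambda q+\beta\gamma_1\tanh\bigl((J+\beta\gamma_1\alpha)s+\lambda q\bigr).
\]
This tends uniformly to $\infty$ if $\gamma_2>0$, and to $\beta\gamma_1$ if $\gamma_2=0$. On the other hand, $h^+\propto Th^+$, so $s\,\partial_\alpha\log h^+$ is an average of $\beta(\gamma_1+\gamma_2a(u))s'$. In this average the mass of $\{s'=-1\}$ is bounded away from zero. So it is bounded, and for $\gamma_2=0$ its supremum is less than $\beta\gamma_1$. This proves the claim.

For such $\lambda$ we have $h^+\preceq T^ng_\lambda\preceq h_{n-1}^+$. Therefore
\[
\rho_n(\lambda):=\frac{T^ng_\lambda(u_1,-1)}{T^ng_\lambda(u_1,+1)}\longrightarrow\frac{h^+(u_1,-1)}{h^+(u_1,+1)} .
\]
By Lemma~\ref{LY}(a), the functions $\rho_n$ are holomorphic and bounded by $1$ on $\operatorname{Re}\lambda>0$. By Vitali's theorem, they converge to the same constant on the whole half-plane. Take $\lambda=1$.
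\end{proof}

{\bf Solutions in the additive case.} The formulas of this paragraph hold for every $k$ and every continuous nonconstant $a\ge0$. A translation-invariant solution satisfies
\[
h(t,s)\propto\sum_{s'}e^{b(t)ss'}w(s,s'),\qquad w(s,s')=\int_0^1e^{b(u)ss'}h(u,s')^k\,du .
\]
Any positive function of two spins can be written as $w\propto e^{Jss'+ps+qs'}$, with real $J,p,q$. Then $h\propto h_{J,p,q}$. Computing $w(-s',s')/w(s',s')$ in two ways gives
\begin{equation}\label{Jpq}
e^{-2(J\pm p)}=R\bigl(e^{-2(J\pm q)}\bigr).
\end{equation}
For $x\ge0$, the number $R(x)$ is the mean of $e^{-2b}$ under the density proportional to $e^{(k+1)b}(1+xe^{-2b})^k$. So $0<R(x)<1$. Its derivative is $k$ times the covariance of $e^{-2b}$ and $e^{-2b}/(1+xe^{-2b})$, which is positive. Hence \eqref{Jpq} implies
\begin{equation}\label{signs}
J>0,\qquad\operatorname{sign}p=\operatorname{sign}q .
\end{equation}

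Symmetric solutions are those with $p=q=0$. They have the form
\[
c=\cosh b+\zeta\sinh b,\qquad\zeta=\frac{1-x}{1+x}\in(0,1),\qquad x=R(x).
\]
Put $n_j=\int\cosh^{2-j}b\,\sinh^jb\;c^{k-1}du$. Both $K_c$ and $K_s$ take values in the span of $\cosh b$ and $\sinh b$. The addition formulas show that $K_c(c^k)=(n_0+\zeta n_1)\cosh b+(n_1+\zeta n_2)\sinh b$, and that the eigenvalues of $K_sc^{k-1}$ on this span are $n_1\pm\sqrt{n_0n_2}$. Thus
\begin{equation}\label{Lam}
\zeta=\frac{n_1+\zeta n_2}{n_0+\zeta n_1},\qquad
\Lambda(\beta,c)=\frac{n_1+\sqrt{n_0n_2}}{n_0+\zeta n_1}.
\end{equation}

\begin{pro}\label{bil}
Under (H2) or (H3), $\mathcal U$ is a bounded interval with left endpoint $0$, and the model forgets its boundary for every $\beta\in\mathcal U$. Every $\beta\notin\mathcal U$ is admissible.
\end{pro}

\begin{proof}
{\sl Step 1. Admissible $\beta\in\mathcal U$.} Choose a symmetric solution $c$ with $k\,r(M)\le1$. Since $\xi$ is symmetric, $M$ is compact and self-adjoint on $L^2(c^{k+1}du)$. Its kernel is continuous. So its norm on this space is $r(M)$, and it maps this space boundedly into $C([0,1])$. Therefore $\sup_nk^n\|M^n1\|_\infty<\infty$.

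Suppose that $\Phi(h^+)>0$, and put $\Phi_n(\lambda)=\Phi(T^nh_{0,\lambda,\lambda})$. In the notation of the proof of Lemma~\ref{weak}, with $J=0$ and $p=q=1$, we have $\Phi_n=(1-\rho_n)/(1+\rho_n)$. For large $n$ we have $0<\rho_n(1)<1$, so $|\rho_n|<1$ by the maximum principle. Thus $\Phi_n$ maps the right half-plane holomorphically into itself and is positive on $(0,\infty)$. By the Schwarz--Pick lemma, $\Phi_n(\lambda)/\lambda$ is nonincreasing on $(0,\infty)$. Also $\Phi_n$ is smooth on the real line and $\Phi_n(0)=0$. Hence $\Phi_n(\lambda)\le\lambda\Phi_n'(0)$.

Let $\langle\cdot\rangle$ be the expectation on the finite tree with leaf weight $\cosh^k(\gamma_1b)$, and let $y$ be a leaf. Differentiation gives
\[
\Phi_n'(0)=k^n\Bigl\langle\varphi(o)\varphi(y)\,\bigl(1+\gamma_2a+\tanh(\gamma_1b)\bigr)(\sigma(y))\Bigr\rangle .
\]
Given the parameters, the mean of $\varphi(o)\varphi(y)$ is the product of the values of $\theta$ along the path from $o$ to $y$. It is nonnegative, so $\Phi_n'(0)\le(2+\gamma_2\bar a)k^n\langle\varphi(o)\varphi(y)\rangle$.

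For each $u$, the ratio $\cosh(\beta\xi(t,u))/\cosh(\gamma_1b(t))$ is nondecreasing in $a(t)$. Since $c\propto K_c(c^k)$, so is $c/\cosh(\gamma_1b)$. By Ginibre's inequality, replacing the leaf weight by $c^k$ cannot decrease $\langle\varphi(o)\varphi(y)\rangle$. With that weight, the parameters along the path form a Markov chain with kernel $P_t$, and the correlation equals $M^n1(u_1)$.

Hence $\Phi_n'(0)\le C$, with $C$ independent of $n$. Lemma~\ref{weak} gives $\Phi(h^+)\le C\lambda$ for every $\lambda>0$, a contradiction. So $\Phi(h^+)=0$.

{\sl Step 2. The remaining values under (H3).} Suppose that $\pi_1\le1/9$. Up to a common factor, $n_j=\pi_j+\zeta\pi_{j+1}$. Thus $n_0\ge1$ and $n_2\le n_1\le(1+\zeta)/9$. By \eqref{Lam}, $9\zeta\le(1+\zeta)^2$. As $\zeta<1$, this forces $\zeta<1/6$. Therefore
\[
\Lambda(\beta)\le\frac7{54}+\sqrt{\frac7{54}}<\frac12,
\]
and $\beta\in\mathcal U$. In particular, every $\beta\notin\mathcal U$ is admissible.

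The number $\pi_1$ is continuous in $\beta$ and tends to $1$ as $\beta\to\infty$. So if $\beta$ is not admissible, there is $\beta'>\beta$ at which $\pi_1=1/9$. This $\beta'$ is admissible and lies in $\mathcal U$. By Step~1, $\Phi(h^+)=0$ at $\beta'$. By monotonicity, the same holds at $\beta$.

{\sl Step 3. The shape of $\mathcal U$.} By Steps 1 and 2 and Theorem~\ref{general}, $\mathcal U=\{\beta:\Phi(h^+)=0\}$. This is an interval with left endpoint $0$.

To bound it, let $I=\{a\ge\bar a/2\}$, $I'=\{a\ge3\bar a/4\}$ and $\varepsilon=(\gamma_1+\gamma_2\bar a/2)\bar a/4>0$. Let $c$ be any symmetric solution. For $t\in I$, $u\notin I$ and $u'\in I'$, we have $\xi(t,u')\ge\xi(t,u)+\varepsilon$ and $c(u')\ge c(u)$. Hence $P_t(I)\ge1-2e^{-\beta\varepsilon}/|I'|$ for $t\in I$. Also $\xi\ge\varepsilon$ on $I\times I$. Thus $M\mathbf 1_I\ge(1-o(1))\mathbf 1_I$ as $\beta\to\infty$, and $\Lambda(\beta)\to1$.
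\end{proof}

\begin{pro}\label{count}
In the additive case, if $\beta$ is admissible, there is exactly one symmetric solution. Every other translation-invariant solution is $h^+$ or $h^-$.
\end{pro}

\begin{proof}
By Lemma~\ref{LY}(b), $R$ is holomorphic on $\mathbb D$ and $|R|\le1$. Since $0<R(0)<1$, it maps $\mathbb D$ into itself and is not the identity. By the Schwarz lemma it has at most one fixed point in $\mathbb D$. So the symmetric solution is unique.

Let $h\propto h_{J,p,q}$ be a non-symmetric solution. By \eqref{signs}, after a spin reversal if necessary, $J,p,q>0$. Since $T^nh\propto h$, Lemma~\ref{weak} gives $\Phi(h)=\Phi(h^+)$. As $h\preceq h^+$, \eqref{order} gives $h\propto h^+$.
\end{proof}

\subsection{The phase diagram}

\begin{thm}\label{main}
Let the loss $\xi$ be continuous, nonnegative and not identically zero. Assume that $k=1$, or that one of (H1), (H2), (H3) holds. Then there is $\beta_c\in(0,\infty]$ such that, for every $\beta>0$, the following are equivalent:
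\begin{enumerate}
\item[(i)] there is exactly one annealed Gibbs measure;
\item[(ii)] the equations \eqref{comp} have exactly one solution;
\item[(iii)] the equations \eqref{comp} have exactly one translation-invariant solution;
\item[(iv)] $k\Lambda(\beta)\le1$;
\item[(v)] $\beta\le\beta_c$.
\end{enumerate}
For $k=1$ we have $\beta_c=\infty$. For $k\ge2$ we have $\beta_c<\infty$ and $k\Lambda(\beta_c)=1$. For $\beta>\beta_c$ there are at least three translation-invariant solutions, and all of them converge to the critical solution as $\beta\downarrow\beta_c$.

Under (H3), and under (H2) with $\gamma_2=0$, there are exactly three translation-invariant solutions for every $\beta>\beta_c$. One is symmetric, and the other two are exchanged by spin reversal.
\end{thm}

\begin{proof}
Each of (i) and (ii) implies (iii), and (iii) implies (iv) by Theorem~\ref{general}(b). If (iv) holds, the model forgets its boundary. This follows from Theorem~\ref{general}(a) when $k=1$, and from Propositions~\ref{ratio} and~\ref{bil} otherwise. Lemma~\ref{forget} then gives (i) and (ii).

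For $k=1$, condition (iv) always holds, since $\Lambda\le\theta_1$. For $k\ge2$, the set $\mathcal U$ is a bounded interval containing all small $\beta$. By lower semicontinuity of $\Lambda$, it has the form $(0,\beta_c]$.

By compactness and uniqueness at $\beta_c$, all translation-invariant solutions converge to the critical one as $\beta\downarrow\beta_c$. Continuity of $\Lambda(\beta,c)$ then gives $k\Lambda(\beta_c)=1$. The counts follow from Theorem~\ref{general}(b) and Propositions~\ref{bil} and~\ref{count}. For a constant loss they reduce to the Ising equation $m=\theta\tanh(k\artanh m)$, which has exactly three roots when $k\theta>1$.
\end{proof}

\begin{rk}
The case $k=1$ contains Theorem~1 of \cite{AHRV}. Uniqueness among all Gibbs measures on $\mathbb Z$ is classical \cite{Ge}, so the new content is the case $k\ge2$. We do not determine the exact number of solutions for $\beta>\beta_c$ under (H1) or when $\gamma_2>0$. The constant $\sqrt2$ is not claimed to be optimal.
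\end{rk}

\section{Explicit examples}

\subsection{The kernel $e^{\beta(t+u)}$}

The loss $\xi=t+u$ satisfies (H2) with $\gamma_2=0$ for every $k\ge2$. For $k=2$ we make the threshold explicit. Put
\[
\varrho=\frac{1+2\cosh\beta}3,\qquad w=xe^{-\beta}.
\]
For $j=3,1,-1,-3$, the integrals $\int_0^1e^{j\beta u}du$ equal $\varrho e^{3\beta/2}$, $e^{\beta/2}$, $e^{-\beta/2}$, $\varrho e^{-3\beta/2}$, up to a common factor that we omit. So $x=R(x)$ becomes
\begin{equation}\label{cubic}
e^{2\beta}w(\varrho+2w+w^2)=1+2w+\varrho w^2 .
\end{equation}
Take $c=e^b+xe^{-b}$. Then $2r(K_cc)=Q_+(x)=e^{3\beta/2}(\varrho+2w+w^2)$. In the basis $e^b,e^{-b}$, the operator $2K_sc$ has the matrix
\[
\begin{pmatrix}
e^{3\beta/2}(\varrho+w)&e^{\beta/2}(1+w)\\
-e^{\beta/2}(1+w)&-e^{-\beta/2}(1+\varrho w)
\end{pmatrix}.
\]
Its determinant is negative. Thus $2\Lambda\le1$ if and only if its characteristic polynomial is nonnegative at $Q_+(x)/2$. Simplifying with \eqref{cubic}, we obtain the following.

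\begin{rt}
Let $k=2$ and $\xi=t+u$, and let $w$ be the positive root of \eqref{cubic}. The annealed Gibbs measure is unique if and only if
\[
(\varrho-w^2)(1+4w+3\varrho w^2)\le4w(1+w)^2 .
\]
Otherwise there are exactly three translation-invariant boundary laws.
\end{rt}

\begin{rk}
Numerical evaluation of this condition gives $e^{\beta_c}\approx1.621$, that is, $\beta_c\approx0.483$. In \cite[Result~2]{AHRV}, the number of candidate roots of an octic changes at $e^\beta\approx4.6545$, and the authors note that candidates need not give boundary laws. By Theorem~\ref{main}, the number of boundary laws does not change there. The theorem also shows that the three solutions found numerically in \cite{AHRV} at $\beta=\ln2$ are the complete list.
\end{rk}

\subsection{Losses for which the criterion fails}

\begin{thm}\label{fail}
For every $k\ge2$ there are a loss $\xi$ and $\beta>0$ such that $k\Lambda(\beta)<1$ and \eqref{comp} has more than one translation-invariant solution. For $k\ge3$, the loss can be chosen additive and strictly positive.
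\end{thm}

\begin{proof}
{\sl The case $k=2$.} Let $\beta$ be large and $\varepsilon=e^{-3\beta/2}$. Take $\xi=a(t)a(u)$, where $0\le a\le1$ is continuous, equals $1$ on $[0,\varepsilon]$ and vanishes on $[2\varepsilon,1]$. Consider the compact map $c\mapsto K_c(c^2)/\int c^2$.

It preserves the set $\{1\le c\le2\}$, because the image is at most $1+8\varepsilon e^\beta$. A fixed point in this set has $M1\le8\varepsilon e^\beta<1/2$.

It also preserves the convex set of functions $c\ge1$ that equal $1$ on $[2\varepsilon,1]$ and equal their maximum $C\in[\frac13\cosh\beta,\cosh\beta]$ on $[0,\varepsilon]$. Indeed $\varepsilon C^2\ge1$, so on $[0,\varepsilon]$ the image is at least $\cosh\beta\cdot\varepsilon C^2/(1+2\varepsilon C^2)\ge\frac13\cosh\beta$. Schauder's theorem gives a symmetric solution in each of these two disjoint sets.

{\sl The case $k\ge3$: reduction.} Take $\beta=1$ and an additive loss. Put
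\[
U_1(x)=xQ_+(x)^{-1/(k-1)},\qquad U_2(x)=Q_-(x)Q_+(x)^{-k/(k-1)} .
\]
Suppose that $x_+\ne x_-$ are positive and $U_1(x_\pm)=U_2(x_\mp)$. Direct substitution shows that
\[
h(t,\pm1)=Q_+(x_\pm)^{-1/(k-1)}\bigl(e^{b(t)}+x_\pm e^{-b(t)}\bigr)
\]
satisfies $2Th=h$. It is not symmetric.

Set $D=\log(U_1/U_2)$ and $B=\log(U_1U_2)$. The zeros of $D$ are the fixed points of $R$. Near a zero at which $D$ has positive derivative, define
\[
\Delta(v)=B(D^{-1}(v))-B(D^{-1}(-v)).
\]
Every zero $v>0$ of $\Delta$ gives such a pair $x_\pm$.

{\sl A limiting model.} We first study the polynomials
\begin{equation}\label{limit}
Q_-=(1+x)^k,\qquad Q_+=(1+x)^k+\alpha,\qquad\alpha=(y_0-1)(1+1/y_0)^k,
\end{equation}
where $y_0>1$. For these, $D(1/y_0)=0$. Write $y=1/x$ and $\kappa=k(k+1)/(k-1)$, and let a dot denote differentiation in $\log(1+x)$. Then
\[
\dot y=-y(1+y),\quad\dot R=kR(1-R),\quad\dot D=1+y-k+kR,\quad\dot B=1+y+k-\kappa R .
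\]
Let $y_c=1+\varepsilon$ be the positive root of $y^2+(k+1)y=\kappa$. Then $\varepsilon(\varepsilon+k+3)=2/(k-1)$. So $0<(k-1)\varepsilon\le1/3$ and $\varepsilon\le1/6$.

Take $y_0=y_c$ and evaluate at $y=y_c$, where $R=1/y$. We find $\dot B=0$ and $\kappa\dot R=1+y$. Consequently,
\begin{gather*}
\ddot B=-(1+y)^2,\qquad
\dddot B=(1+y)\Bigl(y+2y^2+k\,\frac{2-y}y\Bigr)\ge(1+y)(6-\varepsilon),\\
\dot D\ge2-(k-1)\varepsilon\ge\frac53,\qquad
\ddot D=-(1+y)\Bigl(y-\frac{k-1}{k+1}\Bigr).
\end{gather*}
Thus $\Delta'(0)=0$, and $\Delta'''(0)=2(\dddot B\dot D-3\ddot B\ddot D)/\dot D^4$ is positive, because
\[
\frac{\dddot B\dot D-3\ddot B\ddot D}{1+y}\ge\frac{35}6\cdot\frac53-3\Bigl(\frac{13}6\Bigr)^2\cdot\frac23=\frac13 .
\]
As $\Delta$ is odd, $\Delta(v_1)>0$ for some small $v_1>0$.

Now fix $y_0$ slightly below $y_c$. We still have $\Delta(v_1)>0$, but now $\dot B<0$ at $x_0=1/y_0$. So $\Delta(v_2)<0$ for some $v_2\in(0,v_1)$.

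{\sl Approximation by losses.} For large $l$, choose a continuous $a_l$ with values in $[1/l,l]$. Let it equal $l$ on an interval of length $\alpha e^{-(k+1)l}$, and $1/l$ elsewhere except on a set of measure $e^{-(k+2)l}$. Then $\int e^{ja_l}du$ tends to $1$ for $j\le k$, and to $1+\alpha$ for $j=k+1$. So the polynomials $Q_\pm$ of $a_l$ converge to \eqref{limit}.

For large $l$, therefore, $R$ has a fixed point that tends to $x_0$, and $\Delta(v_2)<0<\Delta(v_1)$. This gives a symmetric solution $c_l$ and a non-symmetric solution.

For $c_l$ we have $n_1-n_2=\frac12\int(1-e^{-2a_l})c_l^{k-1}du\to0$. By \eqref{Lam}, $\Lambda(1,c_l)$ tends to the positive root of
\[
\lambda^2-(1-x_0)\lambda-\frac{x_0(1-x_0)}{1+x_0}.
\]
At $\lambda=1/k$ this polynomial equals
\[
\frac{(k-1)\bigl(\kappa-y_0^2-(k+1)y_0\bigr)}{k^2y_0(y_0+1)}>0 .
\]
Hence $k\Lambda(1)\le k\Lambda(1,c_l)<1$ for large $l$.
\end{proof}

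\begin{rk}
By Theorems~\ref{main} and~\ref{fail}, the condition $k\Lambda\le1$ characterizes uniqueness for all losses if and only if $k=1$. It does so for all additive losses if and only if $k\le2$.
\end{rk}

\end{document}
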